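# Spurious factors created by thresholding in a large factor model with noisy and asynchronous high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When returns are regressed on $r$ known factors that are recorded with microstructure noise, the pre-averaged residual covariance matrix carries a dense bias of rank $r$. Every entry of this bias lies below the threshold that is applied next. We ask whether thresholding removes it, and show that it can instead multiply it. With standardized residuals, the estimator stays positive definite but acquires a cascade of spurious factors whose loadings are odd polynomials in the true betas. We find their number and the leading constants of their eigenvalues. With dispersed idiosyncratic variances and a common threshold, it acquires arbitrarily many diverging eigenvalues of both signs. The principal component estimator has neither defect. These results give the exact threshold constant at which each estimator, and its inverse, becomes consistent.

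**Keywords:** High-frequency factor model, pre-averaging, hard thresholding, spurious factors, precision matrix, kernel random matrices.

## 1 Introduction

A common way to estimate a large covariance matrix of asset returns is to remove a few factors and threshold what is left. Lu and Xiu (2016) develop this approach for noisy and asynchronous intraday prices; see also Dai, Lu, and Xiu (2019). They pre-average $n$ synchronized returns over blocks of length $k_n\asymp n^{1/2+\delta}$, remove the factors by regression or by principal component analysis (PCA), and hard-threshold the residual covariances. The threshold constant is selected among the values that give a positive definite estimate.

A distinctive feature of their model is that the known factors are noisy too. The regression then leaves a bias of order $n^{-2\delta}$ in every residual covariance. For $\delta\ge 1/10$ this bias is below the threshold, so it does not appear in entrywise error bounds. It is nevertheless a pervasive component across all $d$ assets. What does thresholding do to it?

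The bias acts through the false links, that is, the zero covariances whose estimates survive thresholding. It tilts their signs, and the tilt adds up across assets as a nonlinear function of the bias. We identify this function and bound everything else in operator norm (Theorem 1). Three conclusions follow.

First, with standardized residuals, the estimator contains $\binom{r+m-1}{m}$ spurious factors of each odd degree $m$ up to an explicit cutoff. Those of degree $m$ can diverge in a positive definite estimate whenever $\delta<(m+1)/(10m+2)$. The transitions $1/6,\ 1/8,\ 3/26,\dots$ accumulate at $1/10$ (Theorem 2). Second, a common threshold applied to dispersed variances produces arbitrarily many spurious eigenvalues of each sign (Theorem 3). Third, PCA produces no spurious factors. For $\delta<1/6$ it is therefore consistent on a strictly larger range of thresholds than the regression on the known factors (Theorems 4 and 5).

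This work belongs to the literature on thresholded covariance estimators, including Bickel and Levina (2008), Fan, Liao, and Mincheva (2013), and Fan, Furger, and Xiu (2016). The bounds there take the threshold constant large enough to eliminate false links. Cai and Liu (2011) identify the constant needed for support recovery. We determine the smaller constants needed for consistency, and describe the estimator when they are not met. The bias and the exponent $1/10$ are known in fixed dimension from Christensen, Kinnebrock, and Podolskij (2010).

Our analysis is also related to nonlinear random matrix theory. The Hermite expansion of kernel matrices goes back to Cheng and Singer (2013). Fan and Montanari (2019) and Kogan, Nandy, and Huang (2024) study extreme eigenvalues for fixed smooth kernels, and Deshpande and Montanari (2016) analyze thresholding with sparse spikes. That an entrywise nonlinearity turns a spike into polynomial spikes is known for a fixed nonlinearity and independent noise; see Guionnet et al. (2023) and Moniri and Hassani (2024). Here the nonlinearity is discontinuous, its threshold diverges, and the noise is a Gram matrix of dependent vectors. The closest concentration results are those of Liu et al. (2023) and Fernandez V and Zhu (2026) for sparse geometric graphs, and the decoupling bounds of Kaushik, Romberg, and Muthukumar (2025). Our Lemma 3 allows dependent, anisotropic vectors and a different kernel for each entry.

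Section 2 states the model and Section 3 the estimators. Section 4 describes their spectra. Section 5 draws the consequences for tuning. All proofs are in the appendices.

## 2 Model set-up and assumptions

We write $\lambda_j(A)$ for the $j$th largest eigenvalue of $A$. The operator, Frobenius, and entrywise maximum norms are $\|A\|$, $\|A\|_{\rm F}$, and $\|A\|_{\rm MAX}$, and $\preceq$ is the positive semidefinite order. Positive constants $c,C$ may vary. The variable $\mathsf z$ is standard normal, with density $\phi$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $\xi=\tilde O(a_n)$ if, for each $\epsilon>0$, $|\xi|\le n^\epsilon a_n$ w.o.p., uniformly in all indices.

On $[0,1]$ the log prices follow $Y_t=\beta X_t+Z_t$, where $\beta$ is $d\times r$ with rows $\beta_i^\top$ and $r$ is fixed. The integrated covariance matrix is $\Sigma=\beta\mathrm E\beta^\top+\Gamma$.

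**Assumption 1.** *$X$ is a continuous Itô semimartingale with bounded drift. Its spot covariance $e_t$ has eigenvalues in $[c,C]$, and $\mathrm E=\int_0^1e_t\,dt$. Moreover, $Z_t=\int_0^t\varsigma_s\Gamma^{1/2}dB_s$, where $B$ is a standard Brownian motion and $\varsigma$ is bounded and deterministic, with $\int_0^1\varsigma_s^2ds=1$.*

**Assumption 2.** *$\Gamma_{ij}=\sigma_i\sigma_jR_{ij}$, where $R$ is a deterministic correlation matrix with eigenvalues in $[c,C]$. Each row of $R$ has at most $n^{o(1)}$ entries exceeding $(dn^2)^{-1}$ in absolute value. The pairs $(\beta_i,\sigma_i)$ are i.i.d. from a fixed law with bounded support, $c\le\sigma_i\le1$, and the support of $\beta_i/\sigma_i$ has nonempty interior.*

The sparsity pattern is arbitrary. The Toeplitz design simulated by Lu and Xiu (2016) is included.

**Assumption 3.** *The refresh times $t_0<\dots<t_n$ and the trade times $t_j^i\in(t_{j-1},t_j]$ are deterministic. With $t_j=0$ for $j<0$ and $t_j=1$ for $j>n$, we have $t_{j+k_n}-t_j\le Ck_n/n$ for all $j$. We observe*
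$$Y_{i,t^i_j}+\varepsilon^y_{ij}\qquad\text{and}\qquad X_{t_j}+\varepsilon_j^x,\qquad 0\le j\le n.$$
*The $\varepsilon^y_{ij}$ are independent $N(0,\omega_i^2)$ with $\omega_i\le C$. The $\varepsilon_j^x$ are i.i.d., centered, and sub-Gaussian, with a fixed positive definite covariance matrix $\Psi$. The objects $X$, $B$, $\varepsilon^y$, $\varepsilon^x$, and $(\beta_i,\sigma_i)_{i\le d}$ are mutually independent.*

**Assumption 4.** *$k_n\asymp n^{1/2+\delta}$ with $1/10\le\delta<1/2$, and $d=n^{\alpha+o(1)}$ with $\alpha>\nu:=1/2-\delta$.*

## 3 Estimation

Let $g\not\equiv0$ be a Lipschitz function vanishing outside $(0,1)$. Write $k=k_n$, $L=n-k+2$, and $\psi_2=\int g^2$. Define the $L\times n$ matrix
$$A_{lj}=\Big(\frac{n}{L\psi_2k}\Big)^{1/2}g\Big(\frac{j-l}{k}\Big),\qquad 0\le l<L,\quad 1\le j\le n.$$
If $\nabla$ is the first-difference matrix, $A\nabla$ maps a price series to its normalized pre-averaged returns. Let $\mathbf Y$ ($d\times L$) and $\mathbf X$ ($r\times L$) collect these returns for the assets and the factors. Put
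$$K=A\,\mathrm{diag}\Big(\int_{t_{j-1}}^{t_j}\varsigma_s^2ds\Big)A^\top,\qquad K'=A\nabla\nabla^\top A^\top,\qquad N=\frac1{\operatorname{Tr}K^2},\qquad b=\operatorname{Tr}K'.$$
By Lemma 1 below, the effective sample size satisfies $N\asymp n^\nu$, and the size of the bias satisfies $b\asymp n^{-2\delta}$.

### 3.1 Known factors

Let $P$ be the projection orthogonal to the rows of $\mathbf X$. The regression estimator is
$$\widehat\Gamma=\mathbf YP\mathbf Y^\top,\qquad \widehat\Gamma^S_{ij}=\widehat\Gamma_{ij}\mathbf 1\{|\widehat\Gamma_{ij}|\ge S_{ij}\},\qquad \widehat\Sigma_{\rm REG}=\mathbf Y(I-P)\mathbf Y^\top+\widehat\Gamma^S .$$
Fix $C_0>0$ and let $S=C_0\sqrt{\log d/N}$. The *common rule*, used by Lu and Xiu (2016), takes $S_{ij}=S$. The *correlation rule* takes $S_{ij}=S(\widehat\Gamma_{ii}\widehat\Gamma_{jj})^{1/2}$. We distinguish two designs.

- **Standardized:** the correlation rule, or the common rule with $\sigma_i\equiv1$.
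- **Dispersed:** the common rule, where the law of $(\beta_i,\sigma_i)$ dominates a positive multiple of Lebesgue measure on $\mathcal B\times[1-c,1]$ for some open ball $\mathcal B$.

### 3.2 Unknown factors

Let $\widetilde\Sigma_r$ be the rank-$r$ spectral truncation of $\widetilde\Sigma=\mathbf Y\mathbf Y^\top$, and let $\widetilde\Gamma=\widetilde\Sigma-\widetilde\Sigma_r$. Thresholding $\widetilde\Gamma$ in the same way gives $\widetilde\Gamma^S$ and $\widehat\Sigma_{\rm PCA}=\widetilde\Sigma_r+\widetilde\Gamma^S$. We treat $r$ as known.

## 4 Asymptotic properties

Set
$$\tau=C_0\sqrt{\log d},\qquad p=e^{-\tau^2/2},\qquad D=dp,\qquad \gamma=\alpha\Big(1-\frac{C_0^2}2\Big),\qquad \epsilon_n=\sqrt{\frac{1+D}{N}}+\frac DN .$$
Then $D=n^{\gamma+o(1)}$ measures the number of false links per asset, and $\epsilon_n\to0$ polynomially when $\gamma<\nu$.

The sampling error of entry $(i,j)$ has scale $s_{ij}=\sigma_i\sigma_j/\sqrt N$. In these units the threshold is $\tau_{ij}=\tau$ under the correlation rule and $\tau_{ij}=\tau/(\sigma_i\sigma_j)$ under the common rule. The mean response of thresholding to a shift $x$ is
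$$h_t(x)=\mathbb E\big[(\mathsf z+x)\mathbf 1\{|\mathsf z+x|\ge t\}\big].$$

### 4.1 Known factors

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Under either rule, there are random vectors $u_i=\sqrt b\,\Psi^{1/2}\beta_i+\tilde O(N^{-1/2})$ in $\mathbb R^r$ such that*
$$\big\|\widehat\Gamma^S-\Gamma-M\big\|=\tilde O(\epsilon_n),\qquad\text{where}\quad M_{ij}=s_{ij}\,h_{\tau_{ij}}\big(u_i^\top u_j/s_{ij}\big).$$

To describe the spectrum of $M$, let $\varrho=5\delta-1/2\ge0$. For odd $m$, put
$$\Lambda_m=\frac{2d\phi(\tau)}{\sqrt N}\,\frac{(\tau\sqrt N\,b)^m}{m!}=n^{g_m+o(1)},\qquad g_m=\gamma-\frac{\nu+m\varrho}2 .$$
In particular, $g_1=\gamma-2\delta$ and $g_3=\gamma-(7\delta-1/2)$.

Let $r_m=\binom{r+m-1}{m}$ and $q_m=r_1+r_3+\dots+r_m$, with $q_{-1}=0$. Let $\varphi_m(x)\in\mathbb R^{r_m}$ list the monomials of degree $m$, scaled so that $\varphi_m(x)^\top\varphi_m(y)=(x^\top y)^m$. Write $\ell_i=\Psi^{1/2}\beta_i/\sigma_i$. Regress $\sigma_i\varphi_m(\ell_i)$ in the population, without an intercept, on the vectors $\sigma_i\varphi_l(\ell_i)$ with odd $l<m$. Let $G_m$ be the second moment matrix of the residual. It is positive definite by Assumption 2.

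**Theorem 2.** *Suppose that Assumptions 1–4 hold and the design is standardized.*

*(i) If $\gamma<\nu$, then $\lambda_{\min}(\widehat\Sigma_{\rm REG})\ge\lambda_{\min}(\widehat\Gamma^S)\ge\lambda_{\min}(\Gamma)-o_p(1)$.*

*(ii) If $\delta>1/10$, $m$ is odd, and $m\varrho<\gamma\le\nu$, then*
$$\lambda_{q_{m-2}+j}\big(\widehat\Gamma^S-\Gamma\big)=\Lambda_m\big(\lambda_j(G_m)+o_p(1)\big),\qquad 1\le j\le r_m .$$
*The projection on the first $q_m$ eigenvectors is within $o_p(1)$ of the projection on the vectors $(\sigma_if(\ell_i))_{i\le d}$, where $f$ ranges over the odd polynomials of degree at most $m$. If $g_m>0$, both statements also hold for $\widehat\Gamma^S$.*

*(iii) If $\delta>1/10$, $\gamma<\nu$, and no $g_m$ is zero, then exactly*
$$q=\sum_{m\ {\rm odd}:\ g_m>0}\binom{r+m-1}{m}$$
*eigenvalues of $\widehat\Gamma^S$ diverge, and $\lambda_{q+1}(\widehat\Gamma^S)\le\|\Gamma\|+o_p(1)$.*

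*(iv) If $\delta=1/10$ and $0<\gamma\le\nu$, then $\lambda_j(\widehat\Gamma^S-\Gamma)=n^{\gamma-1/5+o_p(1)}$ for every fixed $j$.*

For example, take $r=3$, $\delta=0.11$, $\alpha=1/2$, and $C_0^2=0.6$, so that $\gamma=0.35<\nu=0.39$. The estimated idiosyncratic covariance matrix is positive definite with probability approaching one. Yet it has $3+10+21=34$ diverging eigenvalues, while $\Gamma$ has none.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, the design is dispersed, and $2\delta<\gamma\le\nu$. Then for every fixed $j$,*
$$\lambda_j(\widehat\Gamma^S)=n^{\gamma-2\delta+o_p(1)},\qquad \lambda_{d+1-j}(\widehat\Gamma^S)=-\,n^{\gamma-2\delta+o_p(1)} .$$
*In particular, $\widehat\Gamma^S$ and $\widehat\Sigma_{\rm REG}$ are indefinite with probability approaching one.*

This happens even when $r=1$, where the bias is a positive semidefinite matrix of rank one.

### 4.2 Unknown factors

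**Theorem 4.** *Suppose that Assumptions 1–4 hold. Under either rule, $\|\widetilde\Gamma^S-\Gamma\|=\tilde O(\epsilon_n)$.*

## 5 Practical considerations

### 5.1 Choice of the threshold $S$

**Theorem 5.** *Suppose that Assumptions 1–4 hold. Let $\gamma_*$ be given by the table below, and let $C_*=\sqrt{2(1-\gamma_*/\alpha)}$. The corresponding estimator is consistent in operator norm if $C_0>C_*$. If $C_0<C_*$, its error is bounded away from zero with probability approaching one, where the error of an inverse that does not exist is taken to be infinite.*

| Estimator and design | $\gamma_*$ for $\Gamma$ and for $\Gamma^{-1}$ | $\gamma_*$ for $\Sigma^{-1}$ |
|---|---|---|
| Regression, dispersed | $\min\{\frac12-\delta,\ 2\delta\}$ | $\min\{\frac12-\delta,\ 2\delta\}$ |
| Regression, standardized | $\min\{\frac12-\delta,\ 2\delta\}$ | $\min\{\frac12-\delta,\ 7\delta-\frac12\}$ |
| PCA, either design | $\frac12-\delta$ | $\frac12-\delta$ |

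The two entries of the middle row differ because the spurious factors of degree one are aligned with the true factors, so they do not affect the precision matrix. The cubic ones are not aligned. The choice $C_0=\sqrt2$ is safe in every case. Positive definiteness alone is not a safeguard, by Theorem 2(i) and (iii).

### 5.2 Choice of the block size $k_n$

The entrywise rate $n^{-1/4+\delta/2}\sqrt{\log d}$ favors taking $\delta$ close to $1/10$. Theorem 5 shows the cost of doing so. Regression matches PCA on the whole range of threshold constants exactly when $\delta\ge1/6$. For the precision matrix in the standardized design, the condition is $\delta\ge1/8$. This supports the choice $\delta=0.2$ made by Lu and Xiu (2016).

### 5.3 Scope

The results are asymptotic. We do not treat the boundary $C_0=C_*$ or analyze cross-validation. The Gaussian and cross-sectionally independent asset noise, the driftless idiosyncratic returns with a common volatility profile, and the sparsity condition are more restrictive than the assumptions of Lu and Xiu (2016).

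## Appendix A Proof of Theorem 1

We use four standard facts.

- **(F1)** A centered quadratic form with matrix $H$ in independent, centered, uniformly sub-Gaussian variables is $\tilde O(\|H\|_{\rm F})$. For Gaussian variables it is $\tilde O$ of its standard deviation (Rudelson and Vershynin, 2013).
- **(F2)** If $H_i\succeq0$ are independent $m\times m$ matrices with $\|H_i\|\le a$, then $\mathbb P(\|\sum H_i\|\ge t)\le m2^{-t/a}$ for $t\ge2e\|\sum\mathbb EH_i\|$ (Tropp, 2012). When the bound on $\|H_i\|$ holds only w.o.p., we truncate the summands first.
- **(F3)** If $f$ has orthonormal Hermite coefficients $\hat f_m$, then $\sum_mt^m\hat f_m^2\le\|f(\mathsf z)\|_{L^{1+t}}^2$ for $0<t\le1$ (Nelson, 1973).
- **(F4)** Matrices of equal rank satisfy $\|H_1^+-H_2^+\|\le2\|H_1^+\|\|H_2^+\|\|H_1-H_2\|$, where $H^+$ is the pseudoinverse (Wedin, 1973).

We condition on $(\beta_i,\sigma_i)_{i\le d}$ throughout. By Hoeffding's inequality, any fixed finite set of their empirical moments is within $o(1)$ of the population moments w.o.p.

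Setting the entries of $R$ of size at most $(dn^2)^{-1}$ to zero changes $\Gamma$ and $\Gamma^{1/2}$ by $O(n^{-2})$ in operator norm. The resulting change in $\mathbf Y$ is absorbed by the term $\mathcal E$ below. So we assume that the graph joining distinct $i,j$ when $\Gamma_{ij}\ne0$ has maximal degree $\Delta=n^{o(1)}$. Its vertices split into $\Delta+1$ *color classes* of pairwise nonadjacent vertices. A pair is *far* if its graph distance is at least three. Each $i$ is far from all but $n^{o(1)}$ vertices.

**Lemma 1.** *We have $N\asymp n/k$, $\|K\|\le C/N$, $\operatorname{Tr}K=1+O(1/N)$, $b\asymp n/k^2$, and $\|K'\|\le C/k$. Moreover,*
$$\mathbf Y=\beta F+U+\mathcal E,\qquad \mathbf X=F+V,$$
*where $F,U,V$ are independent, the rows $U_i$ are centered and jointly Gaussian, and*
$$\mathbb EU_iU_j^\top=\Gamma_{ij}K+\mathbf 1_{\{i=j\}}\omega_i^2K',\qquad \|U\|^2=\tilde O(d/N),\qquad \|\mathcal E_i\|=\tilde O(1/k),$$
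$$FF^\top=\mathrm E+\tilde O(N^{-1/2}),\qquad VV^\top=b\big(\Psi+\tilde O(N^{-1/2})\big),\qquad VF^\top=\tilde O(k^{-1/2}).$$

*Proof.* By Assumption 3, $K$ has entries $O(1/n)$ and bandwidth at most $k$, so $\|K\|\le Ck/n$. Away from the first and last $k$ columns, $\sum_lA_{lj}^2=1+O(k/n+1/k)$. Hence $\operatorname{Tr}K=1+O(k/n)$ and $\operatorname{Tr}K^2\le Ck/n$.

At least $cn$ diagonal entries of $K$ therefore exceed $1/(2n)$. Since $|K_{ll'}-K_{ll}|\le C|l-l'|/(kn)$, each of these rows has $ck$ entries above $1/(4n)$. Thus $\operatorname{Tr}K^2\ge ck/n$.

Each row and column of $A\nabla$ has $O(k)$ nonzero entries of size $O(k^{-3/2})$, and each row has squared norm of order $k^{-2}$. This proves the claims on $K'$.

Let $F$ and $V$ be the pre-averaged versions of $X_{t_j}$ and $\varepsilon^x_j$. Let $U_i$ and $\mathcal E_i$ be those of $Z_{i,t_j}+\varepsilon^y_{ij}$ and $Y_{i,t_j^i}-Y_{i,t_j}$. The bound on $\|U\|$ follows from (F2) within each color class. Each coordinate of $\mathcal E_i$ integrates a weight of size $O(k^{-3/2})$ against $dY_i$ over a time $O(k/n)$. By the Burkholder–Davis–Gundy inequality it is $O(k^{-1}n^{-1/2})$ in every $L^a$, which bounds $\|\mathcal E_i\|$.

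The drift part of $F$ has Frobenius norm $O(N^{-1/2})$. For the martingale part, split the columns by their index modulo $k$. Within a class, the outer products of the columns minus their quadratic variations are $O(n/k)$ martingale differences of size $O(1/n)$ in every $L^a$. Their total over all classes is $O(k\sqrt{n/k}/n)=O(N^{-1/2})$, and the quadratic variations sum to $\mathrm E+O(1/N)$.

Finally, (F1) and $\|K'\|_{\rm F}^2\le Cb^2/N$ give the claim on $VV^\top$. Given $F$, the entries of $VF^\top$ are sub-Gaussian with variance proxy $O(\|K'\|\|F\|^2)$. ∎

Note that $b\le CN^{-1/2}$ and $1/k\asymp b/N$.

**Lemma 2.** *There are vectors $\eta_i\in\mathbb R^L$, and vectors $u_i$ as in Theorem 1, such that*
$$\widehat\Gamma_{ij}=\eta_i^\top\eta_j+u_i^\top u_j+\tilde O(1/N).\tag{A.1}$$
*Conditionally on a $\sigma$-field for which the $u_i$ are measurable, the $\eta_i$ are centered and jointly Gaussian, with*
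$$\mathbb E\eta_i\eta_j^\top=\Gamma_{ij}\bar K+\mathbf 1_{\{i=j\}}\omega_i^2\bar K'.\tag{A.2}$$
*Here $0\preceq\bar K\preceq K$, $\operatorname{rank}(K-\bar K)\le r$, and $0\preceq\bar K'\preceq K'$.*

*Proof.* Condition on $F$ and $V$. By Lemma 1, $V(I-P)V^\top=\tilde O(1/k+b^2)$. Hence
$$\Omega:=VPV^\top=b\big(\Psi+\tilde O(N^{-1/2})\big).$$
The matrix $Q=PV^\top\Omega^{-1/2}$ has orthonormal columns. Put $P_0=P-QQ^\top$ and $u_i=\Omega^{1/2}\beta_i-Q^\top U_i$. Since $Q^\top U_i=\tilde O(N^{-1/2})$, the $u_i$ have the stated form.

As $\mathbf XP=0$, row $i$ of $\mathbf YP$ is $P_0U_i-Qu_i+P\mathcal E_i$. The projection $I-P_0$ has rank $2r$ and is independent of $U$. Therefore
$$\widehat\Gamma_{ij}=U_i^\top P_0U_j+u_i^\top u_j+\tilde O(1/k)=U_i^\top U_j+u_i^\top u_j+\tilde O(1/N).$$

Write $U_i=K^{1/2}z_i+K'^{1/2}z_i'$, where $z$ and $z'$ are independent Gaussian arrays with covariances $\Gamma\otimes I$ and $\mathrm{diag}(\omega_i^2)\otimes I$. Let $\Pi$ and $\Pi'$ project on the columns of $K^{1/2}Q$ and $K'^{1/2}Q$, and set
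$$\eta_i=K^{1/2}(I-\Pi)z_i+K'^{1/2}(I-\Pi')z_i'.$$
The array $\eta$ is independent of the array $U-\eta$. The latter determines the $u_i$, because $Q^\top\eta_i=0$. Also $\|U_i-\eta_i\|=\tilde O(N^{-1/2})$, and by independence $(U_i-\eta_i)^\top\eta_j=\tilde O(1/N)$. This proves (A.1) and (A.2). ∎

For the rest of this appendix we condition on that $\sigma$-field, on the event $\max_{i,j}|u_i^\top u_j|/s_{ij}\le C$, which holds w.o.p. Write $x_{ij}=\eta_i^\top\eta_j$ and $K_i=\mathbb E\eta_i\eta_i^\top$. Then $\|K_i\|\le C/N$ and $\operatorname{Tr}K_iK_j=s_{ij}^2(1+O(N^{-1/2}))$. By (F1),
$$x_{ij}=\Gamma_{ij}+\tilde O(N^{-1/2}),\qquad \eta_j^\top K_i\eta_j=s_{ij}^2\big(1+\tilde O(N^{-1/2})\big),\qquad \eta_j^\top K_i\eta_l=\tilde O(N^{-3/2}),\tag{A.3}$$
where the last bound is for distinct nonadjacent $j,l$.

Given $\eta_i$, the variables $x_{ij}$ with $j$ far from $i$ are $N(0,\eta_i^\top K_j\eta_i)$ and independent within each color class. Chernoff's inequality gives the following *counting bound*: if the events $\{x_{ij}\in\mathcal A_{ij}\}$ have conditional probability $\tilde O(\pi)$, then $\tilde O(1+d\pi)$ of them occur in row $i$.

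**Lemma 3.** *For far pairs, let $f_{ij}$ be deterministic Borel functions with*
$$|f_{ij}(x)|\le C(1+|x|/s_{ij})\,\mathbf 1\{|x|\ge(\tau-C)s_{ij}\}.$$
*Let $W_{ij}=f_{ij}(x_{ij})-\mathbb Ef_{ij}(s_{ij}\mathsf z)$ for far pairs, and $W_{ij}=0$ otherwise. Then*
$$\|W\|=\tilde O\big(\sqrt{1+D}+D/\sqrt N\big).$$

*Proof.* *Step 1: decoupling.* Label each vertex independently by 1 or 2, each with probability $1/(4\Delta+4)$, and by 0 otherwise. Let $I$ (respectively $J$) contain the vertices labeled 1 (respectively 2) whose neighbors are all labeled 0. Then
$$\pi_i:=\mathbb P(i\in I)=\mathbb P(i\in J)\ge1/(8\Delta+8).$$
For far pairs, $\mathbb P(i\in I,j\in J)=\pi_i\pi_j$. Hence $(\pi_iW_{ij}\pi_j)$ is the average over the labels of the $I\times J$ block $W_{I,J}$, padded with zeros.

All moments of $\|W_{I,J}\|$ grow at most polynomially. A uniform $\tilde O$ bound therefore gives the same bound in each $L^a$, up to a factor $n^\epsilon$, and it passes to the average by Minkowski's inequality. So it suffices to bound $\|W_{I,J}\|$ for fixed $I,J$. The vectors indexed by $I\cup J$ are mutually independent.

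*Step 2: the second moment of a row.* Let $\mathcal G=\sigma(\eta_j:j\in J)$, and put $f_{ij}=0$ for pairs that are not far. Given $\mathcal G$, the rows $w_i=(W_{ij})_{j\in J}$, $i\in I$, are independent.

Fix $i$ and write $x_{ij}=v_jz_j$, where $v_j^2=\eta_j^\top K_i\eta_j$. Given $\mathcal G$, the $z_j$ are jointly standard normal with some correlation matrix $\rho$. By (A.3) and (F2),
$$\rho_{jl}=\tilde O(N^{-1/2})\quad(j\ne l),\qquad \|\rho\|\le C\Big\|\sum_{j\in J}\eta_j\eta_j^\top\Big\|=\tilde O(1+d/N).$$
Let $a_{jm}$ be the orthonormal Hermite coefficients of $W_{ij}$ as a function of $z_j$. Then
$$\mathbb E[W_{ij}W_{il}\mid\mathcal G]=a_{j0}a_{l0}+a_{j1}a_{l1}\rho_{jl}+\sum_{m\ge2}a_{jm}a_{lm}\rho_{jl}^m .$$
We bound the three matrices on the right in turn.

For $v$ between $v_j$ and $s_{ij}$, the derivative of $\mathbb Ef_{ij}(v\mathsf z)$ with respect to $\log v$ is $\mathbb E[f_{ij}(v\mathsf z)(\mathsf z^2-1)]=\tilde O(p)$. Thus $a_{j0}=\tilde O(pN^{-1/2})$, and the first matrix has norm $\tilde O(dp^2/N)$.

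Since $a_{j1}=\tilde O(p)$, the second has norm $\tilde O(p^2+dp^2/N)$.

The third has diagonal entries $\tilde O(p)$. For $j\ne l$ and any fixed $t\in(0,1)$, Cauchy–Schwarz and (F3) bound its entries by
$$(\rho_{jl}/t)^2\,\|f_{ij}(v_j\mathsf z)\|_{L^{1+t}}\|f_{il}(v_l\mathsf z)\|_{L^{1+t}}=\tilde O\big(p^{2/(1+t)}/N\big).$$
As $t$ is arbitrary and $p\ge n^{-C}$, this is $\tilde O(p^2/N)$. Bounding the norm of this matrix by its absolute row sums, and adding the three bounds, gives
$$\big\|\mathbb E[w_iw_i^\top\mid\mathcal G]\big\|=\tilde O(p+dp^2/N).$$

*Step 3: summing the rows.* By (A.3) and the counting bound, $\|w_i\|^2=\tilde O(1+D)$. Applying (F2) conditionally on $\mathcal G$ gives
$$\|W_{I,J}\|^2=\Big\|\sum_{i\in I}w_iw_i^\top\Big\|=\tilde O(1+D+D^2/N).\qquad∎$$

*Proof of Theorem 1.* For pairs that are not far, (A.1) and (A.3) show that $\widehat\Gamma_{ij}^S-\Gamma_{ij}$ and $M_{ij}$ are $\tilde O(N^{-1/2})$. Each row has $n^{o(1)}$ such pairs, so they contribute $\tilde O(N^{-1/2})$ in operator norm.

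For far pairs, let $y_{ij}=x_{ij}+u_i^\top u_j$ and $T_{ij}=y_{ij}\mathbf 1\{|y_{ij}|\ge\tau_{ij}s_{ij}\}$. Under either rule, $S_{ij}=\tau_{ij}s_{ij}+\tilde O(1/N)$. Fix $\epsilon>0$ small and put $\zeta=n^\epsilon/N$. Then w.o.p.
$$|\widehat\Gamma_{ij}^S-T_{ij}|\le\zeta\,\mathbf 1\{T_{ij}\ne0\}+2S\,\mathbf 1\big\{\big||y_{ij}|-\tau_{ij}s_{ij}\big|\le2\zeta\big\}.$$
Given $\eta_i$, the two events have probabilities $\tilde O(p)$ and $\tilde O(p\zeta\sqrt N)$. By the counting bound, and since $\epsilon$ is arbitrary, the absolute row sums of this symmetric difference matrix are $\tilde O(N^{-1/2}+D/N)$.

Finally, $\sqrt N\,T_{ij}=f_{ij}(x_{ij})$ for a function satisfying the condition of Lemma 3, with $\mathbb Ef_{ij}(s_{ij}\mathsf z)=\sqrt N M_{ij}$. The far entries of $T-M$ therefore form a matrix of norm $\tilde O(\epsilon_n)$. ∎

**Remark A.** After Lemma 2, we used only (A.1), (A.2), and $|u_i^\top u_j|\le Cs_{ij}$. The conclusion holds for any matrix with such a representation. It also holds for a fixed principal submatrix of size $d'$, with $D$ replaced by $d'p$.

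## Appendix B Proof of Theorem 2

Let $\mathrm{He}_m$ be the monic Hermite polynomials. Differentiating the Gaussian density gives
$$h_t^{(m)}(x)=\mathbb E\big[(\mathsf z+x)\mathbf 1\{|\mathsf z+x|\ge t\}\,\mathrm{He}_m(\mathsf z)\big].$$
For fixed $m$, $t\ge\tau$, and $|x|\le C$, this is $\tilde O(p)$. Since $h_t(0)=0$ and $u_i^\top u_j=\tilde O(b+1/N)$, in either design
$$\|M\|\le d\|M\|_{\rm MAX}=\tilde O(n^{g_1}+D/N).\tag{B.1}$$

In the standardized design, $\tau_{ij}=\tau$. The function $h_\tau$ is odd and entire. For odd $m$,
$$h_\tau^{(m)}(0)=2\int_\tau^\infty z\,\mathrm{He}_m(z)\phi(z)\,dz ,$$
which is $2\tau^m\phi(\tau)(1+o(1))$ for fixed $m$. Thus $M=\sum_{m\ \rm odd}M_m$, where
$$M_m=\frac{h_\tau^{(m)}(0)}{m!\sqrt N}(\sqrt N\,b)^m\,\Phi_m\Phi_m^\top$$
and row $i$ of $\Phi_m$ is $\sigma_i\varphi_m\big(u_i/(\sigma_i\sqrt b)\big)$. For fixed $m$, the scalar coefficient is $(1+o(1))\Lambda_m/d$. Taylor's theorem gives, for fixed odd $m$,
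$$\Big\|M-\sum_{l<m}M_l\Big\|=\tilde O(n^{g_m}+D/N).\tag{B.2}$$

*(i)* All zeros of $\mathrm{He}_m$ lie below $2\sqrt m$, so $M_m\succeq0$ for $m\le\tau^2/4$. Also $|h_\tau^{(m)}(0)|\le\sqrt{m!}$ by Cauchy–Schwarz. Since $\tau^2\asymp\log n$, the remaining terms have total norm at most
$$d\sum_{m>\tau^2/4}C^m/\sqrt{m!}\le 1/n$$
for large $n$. Hence, for every fixed $m$, w.o.p.
$$M\succeq\sum_{l\le m}M_l-I/n\succeq-I/n.\tag{B.3}$$
Theorem 1 now gives the bound for $\widehat\Gamma^S$, and $\widehat\Sigma_{\rm REG}\succeq\widehat\Gamma^S$.

*(ii)* The hypothesis implies $\varrho<\nu$, that is, $\delta<1/6$. So $Nb\ge n^c$ and $u_i/(\sigma_i\sqrt b)=\ell_i+\tilde O(n^{-c})$. The Gram matrix of $d^{-1/2}(\Phi_1,\Phi_3,\dots,\Phi_m)$ therefore converges to its population value. That value is positive definite, since a nonzero polynomial cannot vanish on an open set.

Let $\Pi$ project on the columns of $\Phi_1,\dots,\Phi_{m-2}$, and let $\Pi^\perp=I-\Pi$. For $m=1$ take $\Pi=0$ and omit the terms involving it. The nonzero eigenvalues of $\Pi^\perp M_m\Pi^\perp$ are $\Lambda_m(\lambda_j(G_m)+o_p(1))$.

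Put $H=\sum_{l\le m}M_l$. The Courant–Fischer theorem gives $\lambda_{q_{m-2}+j}(H)\le\lambda_j(\Pi^\perp M_m\Pi^\perp)$. Conversely, $\sum_{l<m}M_l\succeq c\Lambda_{m-2}\Pi$, and for $0<\epsilon<1$,
$$M_m\succeq(1-\epsilon)\Pi^\perp M_m\Pi^\perp-\epsilon^{-1}\Pi M_m\Pi .$$
Hence
$$H\succeq(c\Lambda_{m-2}-C\Lambda_m/\epsilon)\Pi+(1-\epsilon)\Pi^\perp M_m\Pi^\perp.$$
Since $\Lambda_{m-2}/\Lambda_m\to\infty$ and $\epsilon$ is arbitrary, the eigenvalue formula holds for $H$.

The condition $m\varrho<\gamma\le\nu$ makes $\epsilon_n=n^{(\gamma-\nu)/2+o(1)}$ polynomially smaller than $\Lambda_m$. By Theorem 1 and (B.2) with $m+2$,
$$\|\widehat\Gamma^S-\Gamma-H\|=o_p(\Lambda_m).$$
Weyl's inequality proves the eigenvalue claim. The matrix $H$ has rank $q_m$ and nonzero eigenvalues at least $c\Lambda_m$, so the Davis–Kahan theorem proves the eigenvector claim. If $g_m>0$, then $\|\Gamma\|=o(\Lambda_m)$ as well.

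*(iii)* If $g_m>0$ and $\gamma<\nu$, then $m\varrho<2\gamma-\nu<\gamma$. So (ii) provides $q$ diverging eigenvalues. Apply (B.2) at the first odd $m$ with $g_m<0$. With Theorem 1, it shows that $\widehat\Gamma^S-\Gamma$ is within $o_p(1)$ of a matrix of rank at most $q$.

*(iv)* Now $g_m=\gamma-1/5$ for every $m$. By (B.3) and the convergence of the Gram matrix, $\lambda_{q_m}(M)\ge n^{\gamma-1/5-o(1)}$ for every fixed odd $m$. The matching upper bound is (B.1). The error in Theorem 1 has the smaller exponent $\gamma/2-1/5$. ∎

## Appendix C Proof of Theorem 3

Here $\delta<1/6$, and $\|\widehat\Gamma^S-M\|=\tilde O(1)$ by Theorem 1. The upper bounds on the absolute eigenvalues follow from (B.1). It remains to find $j$ large eigenvalues of $M$ of each sign.

First, uniformly in $0<x\le C$ as $t\to\infty$,
$$h_t(x)=2e^{-x^2/2}\int_t^\infty z\phi(z)\sinh(zx)\,dz=2\phi(t)e^{-x^2/2}\sinh(tx)\,\big(1+O(1/t)\big).\tag{C.1}$$
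The second equality uses $\int_t^\infty z\phi(z)dz=\phi(t)$ and $1\le\sinh(zx)/\sinh(tx)\le(z/t)e^{(z-t)x}$ for $z\ge t$.

Next, there are distinct $a_1,\dots,a_{2j}\in(0,1)$ for which $H=(e^{-a_la_{l'}/2})_{l,l'}$ has $j$ positive and $j$ negative eigenvalues. To see this, take $a_l=\epsilon l$. Invert the Vandermonde matrix to find coefficients with $\sum_lc_{ml}a_l^i=\mathbf 1_{\{i=m\}}$ for $0\le i,m<2j$. For $i\ge2j$, these sums are $O((2j)^i\epsilon^{i-m})$. Expanding the exponential shows that, as $\epsilon\to0$, $H$ is congruent to
$$\mathrm{diag}\big((-1/2)^m/m!\big)_{0\le m<2j}+o(1).$$
Fix a sufficiently small $\epsilon$.

Choose a nonzero $\beta_0\in\mathcal B$, and let
$$J_l=\big\{i:\ \|\beta_i-\beta_0\|\le\tau^{-2},\ \ |\sigma_i^{-2}-1-a_l/\tau|\le\tau^{-3}\big\}.$$
These sets are disjoint for large $n$. In the dispersed design, $|J_l|\ge dn^{-o(1)}$ w.o.p.

Put $y=\sqrt N\,b\,\beta_0^\top\Psi\beta_0\in(0,C]$. For $i\in J_l$ and $i'\in J_{l'}$,
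$$\tau_{ii'}^2=\tau^2+\tau(a_l+a_{l'})+a_la_{l'}+o(1),\qquad \tau_{ii'}\frac{u_i^\top u_{i'}}{s_{ii'}}=y\big(\tau+a_l+a_{l'}+o(1)\big).$$
For bounded $a$ we have $\sinh(y(\tau+a))=e^{ya}\sinh(y\tau)(1+o(1))$, uniformly in $y>0$. Hence (C.1) yields
$$M_{ii'}=\mu\,e^{(y-\tau/2)(a_l+a_{l'})}\big(H_{ll'}+o(1)\big),\qquad \mu=\frac{2\phi(\tau)}{\sqrt N}e^{-y^2/2}\sinh(\tau y)=pb\,n^{o(1)}.$$

The vectors $\psi_l=e^{(\tau/2-y)a_l}\mathbf 1_{J_l}/|J_l|$ are orthogonal, and $\|\psi_l\|^2\le n^{o(1)}/d$ because $e^\tau=n^{o(1)}$. They satisfy $\psi_l^\top M\psi_{l'}=\mu(H_{ll'}+o(1))$. By the Courant–Fischer theorem, $M$ has $j$ eigenvalues of each sign with absolute value at least $d\mu\,n^{-o(1)}=n^{\gamma-2\delta-o(1)}$.

Taking $j>r$ shows that adding a matrix of rank $r$ cannot make $\widehat\Gamma^S$ semidefinite. ∎

## Appendix D Proof of Theorem 4

By Remark A, it suffices to prove $\widetilde\Gamma_{ij}=U_i^\top U_j+\tilde O(1/N)$. This is (A.1) with $\eta=U$ and $u=0$, in which case $M=0$.

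Let the columns of $Q_F$ be an orthonormal basis for the rows of $F$. Put $U'=U+\mathcal E$, and
$$\mathbf B=\mathbf YQ_F=\beta FQ_F+U'Q_F,\qquad H=U'(I-Q_FQ_F^\top)U'^\top .$$
Then $\widetilde\Sigma=\mathbf B\mathbf B^\top+H$. By Lemma 1, w.o.p. the entries of $\mathbf B$ and $H$ are bounded, and the eigenvalues of $\mathbf B^\top\mathbf B/d$ lie in $[c,C]$. Also
$$\|U'\|^2=\tilde O(d/N),\qquad H_{ij}=U_i^\top U_j+\tilde O(1/N).$$

We claim that $\|H\mathbf B\|_{\rm MAX}=\tilde O(d/N)$. Row $i$ of $HU'Q_F$ has norm at most $\|U_i'\|\|U'\|^2=\tilde O(d/N)$. Moreover,
$$(H\beta)_{il}=U_i^\top\sum_j\beta_{jl}U_j+\tilde O(d/N).$$
This Gaussian quadratic form has mean $\tilde O(1)$ and variance $O(d/N)$. Since $d\ge N$, (F1) proves the claim.

By Weyl's inequality, $\|\widetilde\Sigma_r-\mathbf B\mathbf B^\top\|\le2\|H\|=\tilde O(d/N)$. So (F4) gives $\|\widetilde\Sigma_r^+-(\mathbf B\mathbf B^\top)^+\|=\tilde O(1/(dN))$. The rows of $\widetilde\Sigma$ have norm $O(\sqrt d)$. Therefore, entrywise,
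$$\widetilde\Sigma_r=\widetilde\Sigma\,\widetilde\Sigma_r^+\,\widetilde\Sigma=\widetilde\Sigma(\mathbf B\mathbf B^\top)^+\widetilde\Sigma+\tilde O(1/N)=\widetilde{\mathbf B}\widetilde{\mathbf B}^\top+\tilde O(1/N),$$
where $\widetilde{\mathbf B}=\mathbf B+H\mathbf B(\mathbf B^\top\mathbf B)^{-1}$. By the claim, $\|\widetilde{\mathbf B}-\mathbf B\|_{\rm MAX}=\tilde O(1/N)$. Hence $\|\widetilde\Gamma-H\|_{\rm MAX}=\tilde O(1/N)$, as required. ∎

## Appendix E Proof of Theorem 5

The condition $C_0>C_*$ is equivalent to $\gamma<\gamma_*$.

*Consistency.* For $\Gamma$, this follows from Theorem 1 with (B.1), and from Theorem 4. For $\Gamma^{-1}$, use in addition $\lambda_{\min}(\Gamma)\ge c$.

For $\Sigma^{-1}$, let $\Pi_\beta$ project on the columns of $\beta$, and let $\widehat\Pi$ project on the range of the rank-$r$ part of the estimator $\widehat\Sigma$. For regression, this part is $\mathbf B_*\mathbf B_*^\top$, where
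$$\mathbf B_*=\beta FQ_*+(U+\mathcal E)Q_*,\qquad Q_*=\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1/2},\qquad FQ_*=\mathrm E^{1/2}+o_p(1).$$
For PCA, it is within $\tilde O(d/N)$ of $\mathbf B\mathbf B^\top$ from Appendix D. In both cases its nonzero eigenvalues are of order $d$, and $\|\widehat\Pi-\Pi_\beta\|=\tilde O(N^{-1/2})$.

We show that
$$\Gamma+cd\,\widehat\Pi-o_p(1)I\ \preceq\ \widehat\Sigma\ \preceq\ \Gamma+Cd\,\widehat\Pi+o_p(1)I.\tag{E.1}$$
This is immediate when the thresholded matrix is consistent. The remaining case is the standardized regression with $g_3<0$ and $\gamma<\nu$. There Theorem 1 and (B.2) give $\widehat\Gamma^S=\Gamma+h_\tau'(0)uu^\top+o_p(1)$, where $u=\beta\Omega^{1/2}-UQ$ has rows $u_i^\top$. Since $\|(I-\widehat\Pi)u\|^2=\tilde O(d/N)$ and $h_\tau'(0)=\tilde O(p)$,
$$0\preceq h_\tau'(0)uu^\top\preceq2h_\tau'(0)\widehat\Pi uu^\top\widehat\Pi+\tilde O(D/N)I\preceq Cd\,\widehat\Pi+o_p(1)I .$$
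This proves (E.1).

For a projection $\Pi$, let $\mathcal J(\Pi)=(\Pi^\perp\Gamma\Pi^\perp+\Pi)^{-1}-\Pi$. Block inversion gives $(\Gamma+t\Pi)^{-1}=\mathcal J(\Pi)+O(1/t)$, and $\mathcal J$ is Lipschitz in operator norm. Inverting (E.1) gives $\widehat\Sigma^{-1}=\mathcal J(\widehat\Pi)+o_p(1)$. In the same way, $\Sigma^{-1}=\mathcal J(\Pi_\beta)+o_p(1)$. Consistency follows.

*Inconsistency.* It suffices to show that the thresholded matrix has a diverging singular value and, for the claim on $\Sigma^{-1}$, that $\widehat\Sigma$ has at least $r+1$ of them. Indeed, $\Gamma^{-1}$ has no singular value below $1/\|\Gamma\|$, and $\Sigma^{-1}$ has at most $r$.

For $\gamma_*<\gamma\le\nu$, these eigenvalues are provided by Theorem 2(ii) with $m=1$ or $m=3$, by Theorem 2(iv), and by Theorem 3, because $\widehat\Sigma_{\rm REG}\succeq\widehat\Gamma^S$.

Now let $\gamma>\nu$, and let $T$ denote either thresholded matrix, with $M=0$ for PCA. Fix $0<\epsilon<\min\{\gamma-\nu,(\alpha-\gamma)/2\}$. Choose a set $J$ of $d'=\lfloor Nn^\epsilon/p\rfloor$ pairwise nonadjacent assets on which $\tau_{ij}\le\tau+1$. This is possible w.o.p. in both designs, because $d'/d$ is polynomially small.

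Let $W=(T-\Gamma-M)_{J,J}$. By Remark A, $\|W\|=\tilde O(n^\epsilon)$. An entry survives thresholding whenever $|x_{ij}|\ge(\tau+C)s_{ij}$ for a sufficiently large $C$. Given $\eta_i$, these events are independent over $j\in J\setminus\{i\}$, with probabilities at least $pn^{-o(1)}$. Chernoff's inequality therefore gives, w.o.p.,
$$\|T_{J,J}\|_{\rm F}^2\ge d'n^{\epsilon-o(1)}.$$
On the other hand, $\|\Gamma_{J,J}\|_{\rm F}^2\le Cd'$. Since $p\le n^{-2\epsilon-c}$,
$$\|M_{J,J}\|_{\rm F}^2=\tilde O(d'^2p^2/N)=\tilde O(d'n^{-\epsilon-c}).$$

Thus $\|W\|_{\rm F}^2\ge d'n^{\epsilon-o(1)}$. Combined with the bound on $\|W\|$, this shows that $W$ has at least $d'n^{-\epsilon-o(1)}$ singular values above $n^{\epsilon/4}$. The matrix $M_{J,J}$ has polynomially fewer singular values above one. By Weyl's inequality, $T_{J,J}$ has a diverging number of singular values above $n^{\epsilon/4}/2$. The same then holds for $T$, and for its rank-$r$ perturbation $\widehat\Sigma$. ∎
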